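# The Price of Hierarchy for the Ratio of Split to Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

The *split* of a partition of a finite metric space is the smallest distance between objects in different clusters, and its *diameter* is the largest distance within a cluster. Wang and Chen gave algorithms that maximize the ratio of split to diameter, exactly or within a factor of 2, for one given number of clusters. We ask how well a single dendrogram can serve every number of clusters up to a bound $K$. For the split alone a dendrogram loses nothing, and for the diameter alone it loses a constant factor. For the ratio we show that the loss is unbounded, and we determine its order. If exactly $k$ clusters are required for each $k\le K$, the optimal factor lies between $K$ and $2K-1$. If at most $k$ clusters are required, it is $\Theta(\log K/\log\log K)$ in general metric spaces and $\Theta(\log K/(\log\log K)^2)$ in Euclidean space of any fixed dimension at least two. The lower bounds are unconditional, and the upper bounds are attained in expected polynomial time.

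## 1. Introduction

A good partition has well separated clusters of small extent. The ratio of split to diameter, also known as the Dunn index [Dunn, 1974], measures both properties with one number. Wang and Chen [Wang & Chen, 2012] studied its maximization over partitions into $k$ clusters. They solved the case $k=2$, and for $k\ge3$ they proved NP-hardness and gave a 2-approximation.

Their criterion is a compromise between single linkage and complete linkage. Those two methods return a dendrogram, whereas the algorithms for the ratio return unrelated partitions for different $k$. Moreover, a common use of the Dunn index is to choose where to cut a dendrogram. It is therefore natural to ask whether some dendrogram always has cuts of nearly optimal ratio.

For each criterion separately the answer is known. Single linkage maximizes the split for all $k$ [Delattre & Hansen, 1980]. For the diameter, one dendrogram is within a factor of 8 for all $k$ [Charikar et al., 2004; Dasgupta & Long, 2005], and the best possible factor, called the *price of hierarchy*, is $3+2\sqrt2$ [Arutyunova & Röglin, 2025].

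Less is known about the two criteria together. Their trade-off for a single $k$ is studied in [Delattre & Hansen, 1980; Arutyunova et al., 2024]. Laber and Batista [Laber & Batista, 2024] proved that average linkage is an $O(\log n)$-approximation for a different ratio, in which separation is an average distance. Single linkage is an $O(k)$-approximation for the diameter [Arutyunova et al., 2023], and hence for the ratio. This is the best earlier guarantee for a dendrogram that we know, and we know of no earlier lower bound for the ratio that applies to all dendrograms.

In this paper, we determine the price of hierarchy for the ratio up to a constant factor.

| Requirement for every $k\le K$ | General metrics | $\mathbb R^D$, fixed $D\ge2$ |
|---|---|---|
| exactly $k$ clusters | between $K$ and $2K-1$ | between $K$ and $2K-1$ |
| at most $k$ clusters | $\Theta(\log K/\log\log K)$ | $\Theta(\log K/(\log\log K)^2)$ |

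The second row is the main result. It describes a user who takes the best cut within a budget of clusters. Single linkage still loses $\Theta(K)$ in that setting, so the improvement is exponential.

Several tools come from the theory of metric partitions. The counting in Section 3.2 is related to the expander lower bound for sparse partitions in [Filtser, 2020]. Section 4.3 uses the ball carving of [Abraham et al., 2011], a geometric tail bound as in [Filtser, 2020], the telescoping of growth rates of [Fakcharoenphol et al., 2004], and shifted grids [Hochbaum & Maass, 1985]. Intersecting such partitions can produce too many clusters, and the main algorithmic step is a merging procedure that meets every budget exactly.

Section 2 formulates the problem. Section 3 proves the lower bounds. Section 4 presents and analyzes the algorithm, and Section 5 concludes.

## 2. Preliminary and Problem Formulation

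Let $(V,d)$ be a metric space with $n\ge3$ objects. We write $B(x,r)$ for the closed ball in $V$. For $Z\subseteq V$, let $d(Z)$ be its diameter and $s(Z)$ its distance to $V\setminus Z$. For a partition $P$ with $2\le|P|<n$, let

$$s(P)=\min_{C\in P}s(C),\qquad d(P)=\max_{C\in P}d(C),\qquad \rho(P)=s(P)/d(P).$$

Let $\mathrm{opt}_k$ be the largest ratio of a partition into exactly $k$ clusters, and let $\mathrm{OPT}_k=\max_{2\le l\le k}\mathrm{opt}_l$.

A set is *$r$-connected* if any two of its points are joined by a chain within the set whose steps have length at most $r$. The *$r$-components* of a set are its maximal $r$-connected subsets. A partition *divides* a set if the set meets two of its clusters. A partition that divides an $r$-connected set has split at most $r$.

**Definition 2.1.** A *hierarchy* is a sequence of partitions $H_1,\dots,H_n$, called its *cuts*, such that $|H_k|=k$ and $H_{k+1}$ refines $H_k$.

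Every nested sequence of partitions extends to a hierarchy. If two cuts have different diameters, the one of smaller diameter refines the other.

**Definition 2.2.** Given $K\ge3$, a hierarchy is *strictly $\lambda$-good* if $\rho(H_k)\ge\mathrm{opt}_k/\lambda$ for all $2\le k\le\min(K,n-1)$. It is *$\lambda$-good* if, for the same values of $k$,

$$\max_{2\le l\le k}\rho(H_l)\ge \mathrm{OPT}_k/\lambda .$$

The *(strict) price of hierarchy* of a class of spaces is the infimum of those $\lambda$ for which every space in the class has a (strictly) $\lambda$-good hierarchy.

We use two known results and one elementary fact.

**Lemma 2.1** [Delattre & Hansen, 1980]**.** Deleting the $k-1$ heaviest edges of a minimum spanning tree gives a partition of maximum split among partitions into $k$ clusters. Its split $\sigma$ is the weight of the lightest deleted edge, so its clusters are $\sigma$-connected.

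With a fixed order on ties, these partitions form the single-linkage hierarchy.

**Lemma 2.2** [Wang & Chen, 2012]**.** For each $k$, a partition $W_k$ into $k$ clusters with $\rho(W_k)\ge\mathrm{opt}_k/2$ can be found in time $O(n^3)$. For $k=2$, an optimal partition can be found in this time.

**Lemma 2.3.** An $r$-connected set that meets $t$ clusters of a partition $P$ has diameter at most $t\,d(P)+(t-1)r$.

**Proof.** Join two of these clusters if their distance is at most $r$. The resulting graph is connected. Apply the triangle inequality along a simple path in it. □

## 3. The Lower Bounds

### 3.1 Exactly $k$ Clusters

The upper bound below is the known $O(k)$ guarantee of single linkage, included to fix the constant. The lower bound shows that no hierarchy is substantially better.

**Theorem 3.1.** The strict price of hierarchy is at most $2K-1$. It is at least $K$, even in the Euclidean plane.

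**Proof.** *The upper bound.* Let $P$ attain $\mathrm{opt}_k$, and let the single-linkage cut $H_k$ have split $\sigma\ge s(P)$. If $\sigma>d(P)$, then $P$ refines $H_k$, so $P=H_k$. Otherwise Lemma 2.3 gives $d(H_k)\le(2k-1)d(P)$.

*The lower bound.* Take the points $(x,a\sqrt T)$ with $x\in\{1,\dots,KT\}$ and $a\in\{1,\dots,K-1\}$, and let $T\to\infty$. The partition into the $K-1$ rows has ratio at least $1/(K\sqrt T)$. If $H_{K-1}$ divides a row, it has split 1 and diameter at least $T-1$, so its loss tends to infinity.

Otherwise $H_{K-1}$ consists of the rows. Then $H_K$ divides one row and keeps another whole, so $\rho(H_K)=1/(KT-1)$. The partition into $K$ equal vertical strips has ratio at least $1/(T+K\sqrt T)$. The loss is thus at least $K-o(1)$. □

Single linkage does not benefit from being allowed fewer clusters. Take $n=2K$ points on a line, with strictly decreasing gaps in $[1,2]$. Every single-linkage cut with at most $K$ clusters has ratio at most $2/K$, while consecutive pairs have ratio at least $1/2$.

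### 3.2 At Most $k$ Clusters in a Metric Space

The instance consists of overlapping copies of parts of a graph. A good coarse cut must keep each copy whole, and a finer cut then has to cover the same edge many times.

**Lemma 3.1.** For each integer $\lambda\ge2$ there is a metric space with $\log n=O(\lambda\log\lambda)$ that has no $\lambda$-good hierarchy when $K\ge n$.

**Proof.** Put $q=2\lambda+2$, $\sigma=5\lambda$ and $T=4\lambda\sigma^2$. For all $q,g\ge3$ there is a connected $q$-regular graph of girth at least $g$ with at most $4q^g$ vertices [Erdős & Sachs, 1963]. Take such a graph $G$ with $g=8\lambda+6$, and let $N$ be its number of vertices.

Replace every edge by a path of $T$ unit edges, and let $\delta$ be the path metric on the vertices of the subdivided graph. For a vertex $u$ of $G$, define the *sheet*

$$V_u=\{(u,x):\delta(u,x)\le2T\}.$$

Let $V$ be the union of the sheets, with the metric

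$$d((u,x),(v,y))=\delta(x,y)+\sigma\cdot\mathbf 1[u\ne v].$$

Then $n\le N(q^2T+1)$, so $\log n=O(\lambda\log\lambda)$. Each sheet is 1-connected and $V$ is $\sigma$-connected. Hence every partition has split at most $\sigma$, and a partition that divides a sheet has split 1.

The partition into sheets shows that $\mathrm{OPT}_N\ge\sigma/(4T)$. Next, cover the subdivided graph by $k=NqT/(2\sigma)<n$ paths of length $\sigma$, assign each vertex to one path containing it, and group the objects by the path of their second coordinate. This shows that $\mathrm{OPT}_k\ge1/(2\sigma)$. A $\lambda$-good hierarchy therefore has cuts $A$ and $A'$ with

$$|A|\le N,\quad \rho(A)\ge\frac{\sigma}{4\lambda T},\qquad |A'|\le k,\quad\rho(A')\ge\frac1{2\lambda\sigma}.$$

The midpoints of the $Nq/2>N$ edges of $G$ are pairwise at least $T$ apart, so $d(A)\ge T$. Thus $s(A)\ge\sigma/(4\lambda)>1$, and $A$ divides no sheet. Since $s(A)\le\sigma$, we also have $d(A)\le4\lambda T$.

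Similarly $d(A')\le2\lambda\sigma^2<T$. Hence $A'$ refines $A$ and divides the sheets. It follows that $s(A')=1$ and $d(A')\le2\lambda\sigma$.

Consider a cluster $\bigcup_{u\in U}V_u$ of $A$, and fix $u_0\in U$. The cluster contains $(u,u)$ for each $u\in U$, so $U$ lies within distance $4\lambda$ of $u_0$ in $G$. The ball of radius $4\lambda+2$ around $u_0$ induces a tree, which we root at $u_0$. For each $u\in U$, at least $(q-1)^2$ edges join a child of $u$ to a grandchild of $u$. These edges are distinct for distinct $u$, and $V_u$ contains a copy of each of them.

On each such copy, mark the $T/(4\lambda\sigma)$ points at positions $2\lambda\sigma,6\lambda\sigma,\dots,T-2\lambda\sigma$. The marked points of the cluster are pairwise at least $4\lambda\sigma$ apart, so they lie in different clusters of $A'$. Summing over the clusters of $A$ and using $(q-1)^2>2\lambda q$, we get

$$|A'|\ge\frac{N(q-1)^2T}{4\lambda\sigma}>\frac{NqT}{2\sigma}=k,$$

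a contradiction. □

### 3.3 At Most $k$ Clusters in the Plane

In the plane we force a small overlap at each of many scales, and the overlaps multiply.

**Lemma 3.2.** For each integer $\lambda\ge2$ there is a set in the Euclidean plane with $\log n=O(\lambda\log^2\lambda)$ that has no $\lambda$-good hierarchy when $K\ge n$.

**Proof.** *The instance.* Put $\beta=64\lambda$ and $L=32\lambda\lceil\log_2(18\lambda)\rceil$. Let

$$\sigma_i=\beta^{L+1-i}\quad(0\le i\le L+1),\qquad \ell_i=\sigma_1\sigma_i^2\quad(0\le i\le L).$$

An *$i$-block* is an interval of integers $[a\ell_i,(a+1)\ell_i)\subseteq[0,\ell_0)$ with $a$ an integer. Its *type* is $a\bmod4$. A block *allows* the bit $c\in\{0,1\}$ if its type is not $2c$. Every block allows some bit, and any two adjacent blocks allow a common bit.

Let $V$ consist of the points $(x,\sum_{i=1}^Lb_i\sigma_i)$ such that $x\in[0,\ell_0)$ is an integer and, for each $1\le i\le L$, the $i$-block containing $x$ allows the bit $b_i$. Then $\ell_0\le n\le2^L\ell_0$ and $\ell_0=\beta^{3L+2}$, which gives the size bound.

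An *$i$-cell* is a nonempty set consisting of all points with a given $i$-block and given bits $b_1,\dots,b_i$. The only 0-cell is $V$. Every $i$-cell projects onto its whole block, so its diameter is at least $\ell_i/2$. Two points that share $b_1,\dots,b_i$ and whose abscissas differ by at most 1 are within distance $\sum_{t=i+1}^{L+1}\sigma_t\le2\sigma_{i+1}$. Consequently:

(∗) An $i$-cell is $2\sigma_{i+1}$-connected. So is the union of two $i$-cells with the same bits over adjacent blocks.

*The cuts.* For $1\le i\le L$, put $k_i=\ell_0/\ell_i<n$. Group the points by $b_i$ and by the maximal run of consecutive $i$-blocks allowing $b_i$ in which they lie. There are at most $k_i/2+1\le k_i$ groups, each of diameter at most $3\ell_i+2\sigma_1\le4\ell_i$. Points with different $b_i$ differ in height by at least $\sigma_i/2$. Points with equal $b_i$ in different runs are at least $\ell_i$ apart. Hence $\mathrm{OPT}_{k_i}\ge\sigma_i/(8\ell_i)$, and a $\lambda$-good hierarchy has a cut $A_i$ with

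$$|A_i|\le k_i,\qquad\rho(A_i)\ge\frac{\sigma_i}{8\lambda\ell_i}.\tag{1}$$

Some cluster of $A_i$ has at least $\ell_i$ distinct abscissas, so $d(A_i)\ge\ell_i/2$. By (1), $s(A_i)\ge\sigma_i/(16\lambda)>2\sigma_{i+1}$. Thus $A_i$ divides none of the sets in (∗).

We also have $s(A_i)\le2\sigma_i$. Otherwise, since $V$ is $2\sigma_1$-connected, there is $1\le t<i$ with $2\sigma_{t+1}<s(A_i)\le2\sigma_t$. Then $A_i$ divides no $t$-cell, and

$$\rho(A_i)\le\frac{4\sigma_t}{\ell_t}\le\frac{4\sigma_i}{\beta\ell_i},$$

contrary to (1). Therefore $d(A_i)\le16\lambda\ell_i<\ell_{i-1}/2$. With $A_0=\{V\}$, it follows that each $A_i$ refines $A_{i-1}$.

*The overlap.* Let $\pi(C)$ be the set of abscissas of $C$, and let $\mathrm{len}(A)=\sum_{C\in A}|\pi(C)|$. We claim that

$$\mathrm{len}(A_i)\ge\Big(1+\frac1{32\lambda}\Big)\mathrm{len}(A_{i-1}).\tag{2}$$

A cluster $C\in A_{i-1}$ is a union of $(i-1)$-cells, so $\pi(C)$ is a union of $(i-1)$-blocks. Fix such a block $I$ and an $(i-1)$-cell in $C$ over it. Any two adjacent $i$-blocks in $I$ allow a common bit. By (∗), both are covered by the projection of one cluster of $A_i$ contained in $C$.

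Divide the $\beta^2$ $i$-blocks of $I$ into windows of $32\lambda$ consecutive blocks. No cluster of $A_i$ covers a whole window, because $d(A_i)\le16\lambda\ell_i$. So within a window, the clusters covering successive adjacent pairs are not all equal. Every block of the window is therefore covered at least once, and some block at least twice. Summing over the windows, the blocks $I$ and the clusters $C$ proves (2).

By (2) and the choice of $L$, we have $\mathrm{len}(A_L)\ge18\lambda\ell_0$. But $\mathrm{len}(A_L)\le k_L(16\lambda\ell_L+1)\le17\lambda\ell_0$, a contradiction. □

Taking $\lambda$ as large as $n\le K$ permits in Lemmas 3.1 and 3.2 gives the following theorem.

**Theorem 3.2.** The price of hierarchy is $\Omega(\log K/\log\log K)$ in general metric spaces and $\Omega(\log K/(\log\log K)^2)$ in the Euclidean plane. Both bounds hold on instances with at most $K$ objects.

## 4. The Proposed Algorithm

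One algorithm matches both lower bounds. Put $m=\lceil(\log K)^{1/5}\rceil$, and set the other parameters as follows.

| Input | $h$ | $w$ |
|---|---|---|
| general metric | $\lceil c\log K/\log\log K\rceil$ | $2$ |
| subset of $\mathbb R^D$ | $\lceil c\log K/(\log\log K)^2\rceil$ | $m$ |

Here $c\ge4$ is a constant fixed in Lemma 4.6. In the Euclidean case all constants may depend on $D$. Single linkage handles bounded $K$ by Theorem 3.1, so we assume that $K$ is sufficiently large. In particular, $m\ge40$ and $m^3\le h$.

Let $Q_0$ be the single-linkage bipartition and $\sigma$ its split. By Lemma 2.1, $V$ is $\sigma$-connected, so no partition has split greater than $\sigma$.

### 4.1 The Reference Partitions

Compute the partitions $W_k$ of Lemma 2.2 for $2\le k\le\min(K,n-1)$. Let $F_1=W_2$. Let $F_{t+1}$ be the first $W_k$ with $\rho(W_k)>8\rho(F_t)$, as long as one exists. Each $F_t$ has a larger ratio than all earlier $W_k$, so $\mathrm{OPT}_{|F_t|}\le2\rho(F_t)$. Moreover,

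$$\mathrm{OPT}_k\le16\rho(F_t)\quad\text{if $F_t$ is the last member with }|F_t|\le k.\tag{3}$$

**Lemma 4.1.** $d(F_{t+1})<d(F_t)/2$.

**Proof.** Assign each cluster of $F_{t+1}$ to a cluster of $F_t$ that it meets, and unite the clusters with the same assignment. If only one set results, detach one cluster of $F_{t+1}$ from it. The resulting partition has between 2 and $|F_t|$ clusters, split at least $s(F_{t+1})$, and diameter at most $d(F_t)+2d(F_{t+1})$. Hence

$$\frac{s(F_{t+1})}{d(F_t)+2d(F_{t+1})}\le2\rho(F_t)<\frac{s(F_{t+1})}{4d(F_{t+1})}.\qquad\square$$

Divide $F_1,F_2,\dots$ into consecutive *levels* $1,\dots,L$. A level starts with the first unused $F_t$ and contains all subsequent members of diameter greater than $d(F_t)/w$. Let $P_j$ and $P'_j$ be the first and last members of level $j$, and put

$$k_j=|P_j|,\qquad d_j=d(P_j),\qquad e_j=d(P'_j),\qquad s_j=s(P'_j).$$

Then $d_{j+1}\le d_j/w<e_j\le d_j$. For $w=2$ every level has one member, so $e_j=d_j$. Our goal is a nested sequence of partitions $Q_j$ with at most $k_j$ clusters, split at least $s_j$, and diameter $O(he_j)$.

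**Lemma 4.2.**

(a) At most $\log_2(2K)+1$ levels $j$ have $\rho(P_j)\le1$.

(b) For each $j$, at most $\log_w(2K)+2$ levels $i\le j$ have $s_i\le d_j$.

**Proof.** If $d_L>d(V)/(2K)$, then $L\le\log_w(2K)+1$, and both claims hold.

Otherwise Lemma 2.3 gives $d(V)\le Kd_L+K\sigma\le d(V)/2+K\sigma$. Hence $\rho(F_1)\ge\rho(Q_0)\ge1/(2K)$. Successive ratios grow by a factor greater than 8, which gives (a). Also $s_i\ge e_i/(2K)\ge d_i/(2Kw)$. So $s_i\le d_j$ implies $w^{j-i}\le2Kw$, which gives (b). □

### 4.2 Refining and Merging

**Definition 4.1.** A *link set* is a proper subset of $V$ that is an $r$-component of $V$ for some $r\ge0$. A link set $Z$ is *protected at level $i$* if

$$d(Z)\le e_i\qquad\text{or}\qquad d(Z)\le\min\{d_i,\ m\,s(Z)\}.$$

The maximal protected sets are the *atoms* of level $i$.

Any two link sets are nested or disjoint, and singletons are protected. The atoms of level $i$ therefore partition $V$, and each has diameter at most $d_i$. Since $V$ is $\sigma$-connected, a link set is $r$-connected for some $r<\sigma$. So $Q_0$ divides no link set.

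The algorithm is shown in Fig. 1. It uses independent random partitions $R_1,\dots,R_L$ of $V$, where the clusters of $R_i$ have diameter $O(he_i)$. They are constructed in Section 4.3.

```
Algorithm: MRSD_Hierarchy
Input: a metric space (V, d) and a bound K.
Output: a hierarchy of V.

Compute Q_0, the levels, and the atoms of every level;
Fix a representative point in each atom;
repeat
   for i = 1, ..., L
      Draw R_i;
      Label each point with the cluster of R_i that contains
         the representative of its level-i atom;
      for each cluster A of Q_{i-1}
         Divide A by label, and divide each part into its
            d_i-components; call the resulting sets groups;
         for r in {m*d_j : j >= i, m*d_j >= d_i}, in ascending order
            /* round r; a group is small if its diameter is < m*r */
            while two small groups of A are within distance r
               Unite them;
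            Simultaneously attach each small group of A that is within
               distance r of a non-small group of A to one such group;
      Q_i <- the set of all groups;
until |Q_j| <= k_j for all j;
return a hierarchy containing Q_0, Q_1, ..., Q_L;
```

*Figure 1.* The algorithm for at most $k$ clusters.

By construction, $Q_i$ refines $Q_{i-1}$. We analyze one pass of the outer loop. For a nonempty set $S$, let $\tau_i(S)$ be the number of level-$i$ labels that occur in $S$, and put

$$M_j(S)=2\prod_{i=1}^j\tau_i(S),\qquad M_0(S)=2.$$

**Lemma 4.3.** Suppose that $d(x,y)\le d_j$, that $x$ and $y$ lie in one cluster of $Q_0$, and that their labels agree at levels $1,\dots,j$. Then they lie in one cluster of $Q_j$. In particular, a set $S$ with $d(S)\le d_j$ meets at most $M_j(S)$ clusters of $Q_j$.

**Proof.** Let $i\le j$, and suppose that the points lie in one cluster of $Q_{i-1}$. Since $d(x,y)\le d_i$, they start level $i$ in the same group. Groups are afterwards only united. The claim follows by induction. □

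**Lemma 4.4.** $s(Q_j)\ge s_j$ and $d(Q_j)=O(he_j)$.

**Proof.** Suppose that $d(x,y)<s_j$. The $d(x,y)$-component of $V$ containing $x$ and $y$ lies in one cluster of $P'_j$. It is thus a link set of diameter at most $e_j$, and is protected at every level $i\le j$. By Lemma 4.3, $x$ and $y$ lie in one cluster of $Q_j$.

The initial groups of level $j$ have diameter at most $O(he_j)+2d_j=O(he_j)$. In round $r$, a union of two small groups has diameter at most $(2m+1)r$, and the attachments add at most $2(m+1)r$ to the diameter of a group. So the round increases the largest diameter by at most $5mr$. The values of $r$ are at most $md_j$ and differ by factors of at least 2. The total increase is at most $10m^2d_j\le10m^3e_j\le10he_j$. □

### 4.3 The Random Partitions

*The Euclidean case.* Let $R_i$ be induced by a grid of side $he_i$, shifted uniformly and independently in each coordinate.

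*The general case.* Fix one point in each cluster of $P_L$, and let $\nu(Y)$ count the fixed points in $Y$. Every ball of radius at least $d_L$ has $1\le\nu\le K$. For level $i$, put $a=3d_i$ and $\Delta=\Delta_i=ha$, and define

$$\gamma(z)=\frac{\nu(B(z,8\Delta))}{\nu(B(z,\Delta/2))},\qquad q_z=\gamma(z)^{-2/h}.$$

While uncovered points remain, choose an uncovered *center* $z$ that minimizes $\gamma(z)$. Draw $l\in\{0,\dots,h\}$ with probability $p(l)$ proportional to $q_z^{\,l}$. The uncovered points of $B(z,\Delta+la)$ form the next cluster of $R_i$. Its diameter is at most $4\Delta=12he_i$.

**Lemma 4.5.** In the general case, let $Y\subseteq B(x,a)$ be nonempty with $d(Y)\le a$, and let $\tau$ be the number of clusters of $R_i$ that meet $Y$. Then

$$\mathbb E\,\tau^8\le\exp\Big(\frac{1020\,(1+\ln\Gamma_i)}h\Big),\qquad\text{where }\Gamma_i=\frac{\nu(B(x,9\Delta_i))}{\nu(B(x,\Delta_i/4))}.$$

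**Proof.** Since $a\le\Delta/4$, every $y\in Y$ has $\gamma(y)\le\Gamma_i$. As long as part of $Y$ is uncovered, each center therefore has $q_z\ge q:=\Gamma_i^{-2/h}$.

Call a step a *hit* if it covers a new point of $Y$, and a *partial hit* if it also leaves part of $Y$ uncovered. Condition on the history before a step at which a hit is possible, and let $l_0$ be the least value of $l$ that gives a hit. Since $d(Y)\le a$, only $l=l_0$ can give a partial hit. From $p(l+1)=q_zp(l)$ we get

$$p(l_0)=(1-q_z)\Pr[l\ge l_0]+q_z\,p(h).$$

The inequality of arithmetic and geometric means gives $\sum_{l=0}^hq_z^{\,l}\ge(h+1)q_z^{h/2}$, so $p(h)\le1/(h\gamma(z))$. Hence

$$\Pr[\text{partial hit}]\le(1-q)\Pr[\text{hit}]+\frac1{h\gamma(z)}.\tag{4}$$

The centers are pairwise more than $\Delta$ apart, so their balls $B(z,\Delta/2)$ are disjoint. A center for which a hit is possible has $d(z,x)\le3\Delta$, and thus $B(z,\Delta/2)\subseteq B(x,4\Delta)\subseteq B(z,8\Delta)$. In every run, the sum of $1/\gamma(z)$ over these centers is therefore at most 1.

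Sum (4) over the steps up to the next hit. From any history in which $Y$ is not yet covered, the next hit is partial with probability at most $1-q+1/h$. So $\tau$ is stochastically dominated by a geometric variable with success probability $u=q-1/h$.

For large $K$ we have $q\ge K^{-2/h}\ge(\log K)^{-2/c}\ge2/h$. On $[2/h,1]$, the function $q\mapsto q-1/h-q^2(1-2/h)$ is concave and is nonnegative at both ends. Therefore

$$u\ge q^2(1-2/h)\ge\exp\big(-4(1+\ln\Gamma_i)/h\big).$$

Finally, $(g+1)^8=\prod_{t=1}^g(1+1/t)^8\le\prod_{t=1}^g(1+255/t)=\binom{g+255}g$. It follows that

$$\mathbb E\,\tau^8\le\sum_{g\ge0}\binom{g+255}{g}u(1-u)^g=u^{-255}.\qquad\square$$

**Lemma 4.6.** If $c$ is large enough, then in both cases every nonempty set $S$ with $d(S)\le d_j$ satisfies $\mathbb E\,M_j(S)^8=O(\sqrt{\log K})$.

**Proof.** The variables $\tau_i(S)$ are independent. As in Lemma 4.4, points at distance less than $s_i$ share a level-$i$ atom. Hence $\tau_i(S)=1$ unless $s_i\le d_j$. By Lemma 4.2(b), at most $\log_w(2K)+2$ levels contribute. Let $Y_i$ be the set of representatives of the level-$i$ atoms that meet $S$.

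*The general case.* Fix $x\in S$. Then $Y_i\subseteq B(x,2d_i)$ and $d(Y_i)\le3d_i$, so Lemma 4.5 applies. Since $9\Delta_{i+6}\le\Delta_i/4$, the product of the $\Gamma_i$ over one residue class modulo 6 telescopes to at most $K$. Each $\Gamma_i$ is at least 1, so the product over the contributing levels is at most $K^6$. Thus

$$\mathbb E\prod_{i\le j}\tau_i(S)^8\le\exp\big(O(\log K)/h\big)=(\log K)^{O(1/c)}.$$

*The Euclidean case.* If $S$ lies in one atom, then $\tau_i(S)=1$. Otherwise every atom $Z$ meeting $S$ has $s(Z)\le d_j$, and hence $d(Z)\le e_i+md_j$. So $d(Y_i)\le2e_i+3md_j$. As a fraction of the side of the grid, this is at most

$$\theta_i=\frac2h+\frac{3m^2}h\cdot\frac{d_j}{d_i}<1.$$

In each coordinate, $Y_i$ meets two slabs of the grid with probability at most $\theta_i$, and otherwise meets one. Hence $\mathbb E\,\tau_i(S)^8\le(1+255\theta_i)^D$. Over the contributing levels,

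$$\sum_i\theta_i\le\frac{2(\log_m(2K)+2)+6m^2}{h}=O\Big(\frac{\log\log K}c\Big)+O(1).$$

The product of the moments is $O(1)\cdot(\log K)^{O(1/c)}$.

In both cases, a large enough $c$ makes the exponent at most $1/2$. □

### 4.4 The Number of Clusters

The labels may break a cluster of $P_j$ into many pieces. We now show that the merging rounds compensate for this.

**Lemma 4.7.** For every level $j$, $\Pr[\,|Q_j|>k_j\,]=O(m^{-8}\sqrt{\log K})$. If $\rho(P_j)>1$, then $|Q_j|\le k_j$ always.

**Proof.** Put $r=md_j$. The *fragments* of a partition are the $r$-components of its clusters. It suffices to bound the number of fragments of $Q_j$. Call a set *large* if its diameter is at least $mr$. Let $t<j$ be the last level with $d_t>r$, or let $t=0$ if there is none.

*Every fragment of $Q_j$ is large or is a fragment of $Q_t$.* Round $r$ is executed at each level $i$ with $t<i\le j$. At the end of that round, every group is $r$-connected. Moreover, every group that is not large is farther than $r$ from all other groups in its cluster of $Q_{i-1}$, so it is a fragment of $Q_{i-1}$. Later rounds only unite groups. Thus a fragment of $Q_i$ either contains a large group or equals a fragment of $Q_{i-1}$. The claim follows by induction.

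*Classification.* Call the clusters of $P_j$ *tiles*. Every $d_j$-component of $V$ is a union of tiles. A tile is *solitary* if it is a whole $d_j$-component, and we let $b$ be the number of other tiles. A $d_j$-component with at least two tiles is *short* if its diameter is at most $r$, and *long* otherwise.

If $V$ itself is a short component, then $t=0$ and no set is large, so $|Q_j|=2\le k_j$. Assume from now on that it is not. We count four kinds of fragments of $Q_j$.

(i) *Fragments meeting a solitary tile.* A solitary tile $Z$ is a link set with $d(Z)\le d_j<s(Z)$, so it is protected at all levels $i\le j$. By Lemma 4.3 it lies in one fragment. There are at most $k_j-b$ fragments of this kind.

(ii) *Other large fragments.* A large fragment meeting $g$ tiles satisfies $mr\le gd_j+(g-1)r$ by Lemma 2.3, so $g\ge m$. A tile $S$ meets at most $M_j(S)$ clusters of $Q_j$, and at most one fragment of each. The number of fragments of this kind is thus at most $\frac1m\sum_SM_j(S)$, where $S$ ranges over the $b$ non-solitary tiles.

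The remaining fragments are fragments of $Q_t$.

(iii) *Remaining fragments meeting a short component.* A short component $Z$ is a link set with $d(Z)\le r<m\,s(Z)$, so it is protected at all levels $i\le t$. It therefore lies in one cluster of $Q_t$, and in one fragment of that cluster. This also holds for $t=0$, because $Q_0$ divides no link set. Each short component contains at least two tiles, so there are at most $b/2$ fragments of this kind.

(iv) *Remaining fragments meeting a long component.* In the union of the long components, choose a maximal set $N$ of points pairwise more than $r/2$ apart. The balls $B_z=B(z,r/2)$, $z\in N$, cover this union. Each has diameter at most $r$, and so meets at most $M_t(B_z)$ fragments of $Q_t$.

We claim that $|N|\le10b/m$. From $z\in N$, follow a chain with steps at most $d_j$ until it first reaches distance at least $r/5$ from $z$. Such a chain exists because the component is long. By Lemma 2.3 it meets at least $m/10$ tiles. These tiles are non-solitary and lie within distance $r/5+2d_j\le r/4$ of $z$. They are therefore different for different $z$, which proves the claim.

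*The total.* Adding the four counts gives

$$|Q_j|\le k_j-\frac b2+X,\qquad X=\frac1m\sum_SM_j(S)+\sum_{z\in N}M_t(B_z).$$

If $b=0$, then $X=0$ and $|Q_j|\le k_j$. This is the case whenever $\rho(P_j)>1$.

Suppose that $b>0$. The tiles and the set $N$ do not depend on the random choices, and the coefficients in $X$ sum to at most $11b/m$. Lemma 4.6 and Minkowski's inequality give

$$\mathbb E\,X^8\le(11b/m)^8\cdot O(\sqrt{\log K}).$$

By Markov's inequality, $\Pr[X>b/2]\le(22/m)^8\cdot O(\sqrt{\log K})$. □

**Theorem 4.1.** The algorithm *MRSD_Hierarchy* returns an $O(h)$-good hierarchy. Its expected runtime is polynomial, counting real arithmetic and random draws at unit cost.

**Proof.** By Lemmas 4.2(a) and 4.7, one pass of the outer loop fails with probability

$$O(\log K)\cdot O\big(m^{-8}\sqrt{\log K}\big)=O\big((\log K)^{-1/10}\big).$$

This is at most $1/2$ for large $K$. There are fewer than $n$ levels and fewer than $2n$ link sets, so the preparation and each pass take polynomial time.

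Given $k$, let $F_t$ be as in (3), and let $j$ be its level. Then $2\le|Q_j|\le k_j\le|F_t|\le k$. Also

$$s_j/e_j=\rho(P'_j)\ge\rho(F_t)\ge\mathrm{OPT}_k/16.$$

By Lemma 4.4, $\rho(Q_j)\ge\mathrm{OPT}_k/O(h)$. □

Theorems 3.2 and 4.1 together give the main result.

**Theorem 4.2.** The price of hierarchy for the ratio of split to diameter is $\Theta(\log K/\log\log K)$ in general metric spaces, and $\Theta(\log K/(\log\log K)^2)$ in $\mathbb R^D$ for every fixed $D\ge2$.

## 5. Conclusion

Split and diameter are each compatible with a hierarchy up to a constant factor, but their ratio is not, even in the plane. When the number of clusters is prescribed exactly, single linkage has the best possible worst-case guarantee up to a factor of 2. When it is only bounded from above, a different dendrogram is exponentially better, and we have determined the optimal order of its guarantee. Because the instances of Theorem 3.2 have at most $K$ objects, Theorem 4.2 also holds with $n$ in place of $K$ when all budgets must be served on at most $n$ objects.

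The bounds are asymptotic. We have not optimized the constants or evaluated the algorithm experimentally. The exact strict price, between $K$ and $2K-1$, remains open.
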